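# A Sharp Seed Threshold for Frank-Wolfe Matching of Correlated Erdős-Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SGM algorithm, which applies the Frank-Wolfe method to seeded graph matching, is a standard tool for aligning two networks. We determine how many seeds it needs. For Erdős-Rényi graphs with edge probability $1/2$, correlation $\varrho\in(0,1)$ and $m$ unseeded vertices, we give an explicit constant $c_*(\varrho)$ such that $c_*(\varrho)\log m$ seeds is a sharp threshold. Above it, SGM recovers the latent alignment in three iterations. Below it, SGM matches only $o(\sqrt{m\log m})$ vertices correctly after any fixed number of iterations. The algorithm is not modified: it starts at the barycenter, solves its assignment problems and line searches exactly, and reuses the same graphs in every iteration. The threshold is the point at which restricted-focus graph matching gets $\sqrt m$ vertices right. To locate it, we find the exponent of the number of vertices that restricted-focus matching gets right, at every logarithmic number of seeds.

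## 1. Background and Overview

Graph matching asks for the bijection between the vertex sets of two graphs that creates the fewest adjacency disagreements. In the seeded problem, a few corresponding vertices are given in advance. A widely used heuristic relaxes permutations to doubly stochastic matrices and runs the Frank-Wolfe method on the resulting indefinite quadratic. Without seeds this is the FAQ algorithm of Vogelstein et al. (2015), and with seeds it is the SGM algorithm of Fishkind et al. (2012).

Lyzinski, Fishkind and Priebe (2014) studied these methods on correlated Erdős-Rényi graphs. They proved that logarithmically many seeds suffice for restricted-focus graph matching (RGM), a single linear assignment problem that uses only the adjacencies between seeds and nonseeds. They then asked what should be done when there are too few seeds for RGM. Their answer was experimental. SGM often succeeds with far fewer seeds than RGM, yet without seeds it performs near chance unless the graphs are almost identical.

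Later work explains parts of this picture. Cullina, Mittal and Kiyavash (2018) found the sharp threshold for exact recovery by RGM. Lyzinski et al. (2016) showed that the global optimum of the indefinite relaxation is the latent alignment. Closest to our work, Fang, Sussman and Lyzinski (2018) proved that Frank-Wolfe reaches this optimum in two steps if it is started at a permutation with $m^{1/2+\epsilon}$ correct vertices. They noted that their theory gives no converse. Related guarantees from a partly correct start appear in Yu, Xu and Lin (2020) and in Araya, Braun and Tyagi (2022). Massoulié et al. (2026) study a phase transition for convex relaxations. Other algorithms succeed with seeds (Mossel and Xu, 2018) or without them (Mao et al., 2022; Ding and Li, 2023). None of these results determines when SGM itself succeeds.

Our first main result, Theorem 1, gives the sharp seed threshold for SGM at edge probability $1/2$. Its negative half includes the case of no seeds, so it also proves the observed failure of FAQ.

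Theorem 1 follows from two further results. Theorem 2 shows that with $c\log m$ seeds, RGM and the first iteration of SGM both match $m^{\kappa(c)+o(1)}$ vertices correctly, for an explicit $\kappa$. Work on database alignment, such as Dai, Cullina and Kiyavash (2023), counts the errors when almost every vertex is matched correctly. We need to count the successes when almost none is.

Theorem 3 shows that later iterations amplify an overlap above the scale $\sqrt m$, and that they cannot reach this scale from below. The second statement is the main difficulty. Every iterate depends on all the edges, and a union bound over possible iterates is too weak, since the true alignment is one of them. We instead change the graphs by small switchings that leave the whole past of the algorithm intact.

Section 2 states the results, Section 3 compares SGM with RGM, and Section 4 discusses their scope. All proofs are in Appendix A.

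## 2. Random Graph Setting, Algorithms, Main Results

We write $\langle M,M'\rangle=\operatorname{tr}M^TM'$, and $\|M\|$ for the operator norm. The matrix of all ones is $J$. Limits are taken as $m\to\infty$, and "whp" means with probability tending to one.

### 2.1 Seeded, Correlated Erdős-Rényi Graphs

There are $s=s(m)$ seeds, and the nonseeds form the set $V=\{1,\dots,m\}$. For a pair $e$ of vertices, $a_e,b_e\in\{\pm1\}$ record whether $e$ is an edge of the first and of the second graph. Different pairs are independent. The sign $a_e$ is uniform, and $\eta_e=a_eb_e$ is independent of $a_e$ with mean $\varrho$. The correlation $\varrho\in(0,1)$ is fixed throughout.

We label the vertices so that the latent alignment is the identity. A permutation $Y$ of $V$ is identified with the matrix having ones at the entries $(j,Yj)$. It matches $\operatorname{tr}Y$ nonseeds correctly.

Let $A=(a_{jk})$ and $B=(b_{jk})$ be the $m\times m$ nonseed matrices, with $-1$ on the diagonal. Let $x_i,y_i\in\{\pm1\}^s$ be the *signatures* of $i\in V$, that is, its adjacencies to the seeds in the two graphs. Put $\Gamma_{jk}=\langle x_j,y_k\rangle$.

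### 2.2 The SGM Algorithm and Restricted-Focus Graph Matching

On doubly stochastic matrices, the relaxed seeded objective is an increasing affine function of
$$f(P)=2\langle\Gamma,P\rangle+\langle APB,P\rangle .$$
Half of the gradient of $f$ is $G(P)=\Gamma+APB$.

SGM starts from $P_0=J/m$. Iteration $t$ finds a permutation $Y_t$ maximizing $\langle G(P_{t-1}),Y\rangle$. It then sets $P_t=(1-\alpha_t)P_{t-1}+\alpha_tY_t$, where $\alpha_t\in[0,1]$ maximizes $f(P_t)$. After $T$ iterations it outputs the permutation nearest to $P_T$. Lyzinski, Fishkind and Priebe allowed $T=20$.

RGM outputs a permutation maximizing $\langle\Gamma,Y\rangle$.

Ties between permutations are broken uniformly at random, so the labels carry no information. Ties in the line search go to the longest step.

### 2.3 The Threshold

Define
$$\psi(\beta)=\log\frac{(1+\varrho)^\beta+(1-\varrho)^\beta}{2},\qquad c_*(\varrho)=\sup_{\beta>2}\frac{\beta-2}{2\psi(\beta)} .$$

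**Theorem 1.** *Fix $\varrho\in(0,1)$.*

*i) If $\liminf s/\log m>c_*(\varrho)$, then whp $P_t=I$ for every $t\ge3$.*

*ii) If $\limsup s/\log m<c_*(\varrho)$, then for every fixed $T$ the output of SGM matches $o_P(\sqrt{m\log m})$ nonseeds correctly.*

### 2.4 The First Iteration and the Later Iterations

Let
$$\kappa(c)=\inf_{\beta\ge1}\frac{1+c\,\psi(\beta)}{\beta},\qquad \mathcal I(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).$$
The function $\kappa$ is concave and nondecreasing, with $\kappa(0)=0$ and $\kappa\le1$.

Put $\chi(r)=\frac{1+r}2\log(1+\varrho)+\frac{1-r}2\log(1-\varrho)$, so that $\psi(\beta)=\max_r\{\beta\chi(r)-\mathcal I(r)\}$. For $0<c\le1/\mathcal I(\varrho)$ it follows that
$$\kappa(c)=c\,\chi(r_c),\qquad r_c=\max\{r\in[\varrho,1]:c\,\mathcal I(r)\le1\}.\tag{1}$$
Hence $\kappa$ increases strictly until it reaches $1$ at $c=1/\mathcal I(\varrho)$, and $\kappa(c_*)=1/2$. We set $\kappa(\infty)=1$.

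**Theorem 2.** *Suppose $s/\log m\to c\in[0,\infty]$, and let $Y$ be either $Y_1$ or the output of RGM. For every $\epsilon>0$:*

*i) whp $\operatorname{tr}Y\le m^{\kappa(c)+\epsilon}$, and*

*ii) if $c>0$, then whp $\operatorname{tr}Y\ge m^{\kappa(c)-\epsilon}$.*

**Theorem 3.**

*i) If whp $\operatorname{tr}Y_1\ge m^{1/2+\epsilon}$ for some fixed $\epsilon>0$, then whp $P_t=I$ for every $t\geq 3$.*

*ii) If $s=O(\log m)$ and $\operatorname{tr}Y_1=o_P(\sqrt{m\log m})$, then $\operatorname{tr}Y_t=o_P(\sqrt{m\log m})$ for every fixed $t$.*

Theorem 3.i adapts the argument of Fang, Sussman and Lyzinski to allow for seeds and for a short first step. The main new content is in Theorem 2 and Theorem 3.ii.

## 3. How Much SGM Gains over RGM

By Theorems 1 and 2 of Cullina, Mittal and Kiyavash, exact recovery by RGM has its threshold at $c_R(\varrho)\log m$ seeds, where
$$c_R(\varrho)=\frac{2}{-\log(1-\varrho^2/2)} .$$
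Formula (1) gives
$$c_*(\varrho)=\frac1{2\log(1+\varrho)}\quad\text{for }\varrho\ge\sqrt2-1,\qquad c_*(\varrho)\sim\frac{3-2\sqrt2}{\varrho^2}\quad\text{as }\varrho\to0 .$$

The ratio $c_R/c_*$ tends to $4$ as $\varrho\to1$, and to $12+8\sqrt2\approx23.3$ as $\varrho\to0$. At $\varrho=1/2$, SGM needs about $1.23\log m$ seeds and RGM needs about $15.0\log m$.

For $c_*<c<1/\mathcal I(\varrho)$, RGM matches a vanishing fraction of the vertices correctly, while SGM matches all of them. The saving is nevertheless only a constant factor: SGM also needs logarithmically many seeds.

## 4. Discussion

The seeds have a single role in SGM. They must produce a little more than $\sqrt m$ correct matches in the first iteration. The nonseed adjacencies complete the alignment from that point, but they do not help the algorithm to reach it.

This barrier belongs to the algorithm and not to the problem. Ding and Li (2023) match the same graphs in polynomial time without seeds.

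Our results concern edge probability $1/2$ and fixed $\varrho<1$, and they hold with probability tending to one. The negative result covers any fixed number of iterations. We do not treat polynomially many iterations, random restarts or other densities.

## Appendix A. Proofs of Theorems 1, 2 and 3

Section A.2 deduces Theorem 1 from the other two theorems. Section A.3 proves Theorem 2, and Section A.4 proves Theorem 3.i. Sections A.5 to A.9 form a single argument for Theorem 3.ii. That argument uses switchings in the tradition of McKay and Wormald (1990).

Put $L=\sqrt{2\log m}$. Constants $C$ may change from line to line and may depend on all fixed parameters. An event has *overwhelming probability* if its probability is $1-m^{-\omega(1)}$.

Let $d=A\mathbf 1/\sqrt m$ and $d'=B\mathbf 1/\sqrt m$ be the normalized degree vectors. Then $G(P_0)=\Gamma+dd'^T$. Whp both vectors have squared length $O(m)$ and entries $O(L)$.

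### A.1 Supporting Results

The first result is Theorem 5.1 of Talagrand (1995), in the product form due to McDiarmid (2002).

**Theorem 4.** *Let $\pi$ be uniform on a product of symmetric groups acting on disjoint sets of positions. For a set $\mathcal E$ of such permutations, define*
$$\operatorname{dist}(\pi,\mathcal E)=\sup_{w\ge0,\ |w|_2\le1}\ \min_{\pi'\in\mathcal E}\sum_{e:\,\pi(e)\ne\pi'(e)}w_e .$$
*Then $\mathbb P(\mathcal E)\,\mathbb P(\operatorname{dist}(\pi,\mathcal E)\ge x)\le e^{-x^2/16}$.*

In particular, suppose a function changes by at most the sum of fixed weights $w_e$ over the altered positions. Then it is subgaussian about its mean, with variance proxy $O(|w|_2^2)$.

The next result is a standard path-reversal identity; compare Crooks (1999). Let $\mu$ be a probability measure on a finite set. Consider jump rates $w(\omega,\omega')$ that vanish unless $\mu(\omega)=\mu(\omega')$. The *divergence* at $\omega$ is $\sum_{\omega'}[w(\omega,\omega')-w(\omega',\omega)]$. Run one such Markov chain for unit time, or several in succession, and let $\mathcal D$ be the time integral of the divergence.

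**Proposition 5.** *Let $\varphi,\varphi'\ge0$. Suppose that from every $\omega$ with $\varphi(\omega)>0$, the endpoint $\omega'$ satisfies $\varphi(\omega)\le e^{\mathcal D}\varphi'(\omega')$ with probability at least $1/2$. Then $\int\varphi\,d\mu\le2\int\varphi'\,d\mu$.*

**Proof.** The density of a path is the product of its jump rates, times the exponential of minus its integrated exit rate. Multiplying by $e^{\mathcal D}$ gives the density of the reversed path under the transposed rates. Since $\mu$ is constant along paths,
$$\sum_\omega\mu(\omega)\,\mathbb E_\omega[e^{\mathcal D}\varphi'(\omega')]=\int\varphi'\,d\mu .$$
The left side is at least $\frac12\int\varphi\,d\mu$. ∎

**Proposition 6.** *For $1\le r\le4$, let $M_r=p_rJ+E_r$ be $n_1\times n_2$ matrices with bounded entries, bounded $p_r$, and $\|E_r\|\le\nu$. Consider the four-cycle sum*
$$\sum_{i,k,i',k'}M_1(i,k)M_2(i',k)M_3(i',k')M_4(i,k').$$

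*i) If $p_1=0$, the sum equals $n_1n_2\big[p_2p_3p_4\sum_{i,k}M_1(i,k)+O(\nu^2)\big]$.*

*ii) Replacing one $M_r$ by $p_rJ$ changes the average summand by $O(\nu/\sqrt{n_1n_2})$. This remains true if the other three factors are arbitrary bounded matrices, if bounded vertex weights are inserted, or if a corner not belonging to $M_r$ is held fixed.*

**Proof.** For i, expand $\operatorname{tr}(M_1M_2^TM_3M_4^T)$. Every term except the main one has at least two factors $E_r$. Bound two of these in operator norm and the other two factors in Frobenius norm.

For ii, fix the two corners not belonging to $M_r$. The error is then $x^TE_ry$, where $x$ and $y$ have bounded entries. ∎

### A.2 Proof of Theorem 1

By passing to subsequences, assume $s/\log m\to c$. If $c>c_*$, then $\kappa(c)>1/2$, and Theorems 2.ii and 3.i apply.

If $c<c_*$, Theorems 2.i and 3.ii give $\sum_{t\le T}\operatorname{tr}Y_t=o_P(\sqrt m L)$. It remains to treat the final projection. Write $P_T=w_0J/m+\sum_tw_tY_t$, and condition on the entries of the output that lie in the support of $\sum_tw_tY_t$. Every completion of these entries to a permutation is optimal, and none meets the support again. The completion is therefore uniform, so it has at most one fixed point in expectation. ∎

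### A.3 Proof of Theorem 2

We rearrange the signatures along alternating cycles. Such cycles are also the main tool in the planted matching lower bounds of Ding et al. (2021).

Whp the term $dd'^T$ contributes $O(m)$ to the value of any permutation. So if $s\to\infty$, then $Y$ maximizes $\langle\Gamma,\cdot\rangle$ up to $o(sm)$. Call $\Gamma_{jk}/s$ the *agreement* of $(j,k)$.

**The case $c>1/\mathcal I(\varrho)$.** Choose $\epsilon>0$ with $c\,\mathcal I(\varrho-\epsilon)>1$. Suppose a directed cycle of length $\ell\ge2$ has average agreement at least $\varrho-\epsilon$. Then so does the path left after deleting its worst link. Along a path, the coordinatewise products of $x_j$ and $y_k$ are independent and uniform. The expected number of vertices on such cycles is thus at most
$$\sum_{\ell\ge2}\ell\, m^\ell e^{-(\ell-1)s\,\mathcal I(\varrho-\epsilon)}=o(m).$$
Since $\langle\Gamma,Y\rangle\ge(\varrho-o(1))sm$, we get $\operatorname{tr}Y\ge(\epsilon-o(1))m$ whp.

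From now on, $c\le1/\mathcal I(\varrho)$. Write $\kappa=\kappa(c)$. By concavity, $\kappa\ge c\,\mathcal I(\varrho)$.

**Degrees.** A *block* is the set of vertices $i$ for which $d'_i$ lies in a given interval of length at most $(\log m)^{0.1}$. Fix an integer $q$. We claim that, with overwhelming probability, $(d,d')$ has the following property: permuting the values of $d'$ on $q$ vertices of one block lowers the probability of $(d,d')$ by a factor of at most $m^{o(1)}$.

For a $q$-set $Q$, consider the vertices $l\notin Q$ for which $a_{vl}$ is constant over $v\in Q$ and exactly one $v\in Q$ has $b_{vl}=1$. Call that $v$ the owner of $l$. Given everything except the owners, they are independent and uniform on $Q$. Their counts determine $d'$ on $Q$ and affect no other degree.

With overwhelming probability, all these counts equal $c_qm+O(\sqrt m\log^{0.6}m)$, where $c_q>0$. Permuting $d'$ on $Q$ shifts the counts by $O(\sqrt m\log^{0.1}m)$. This changes their multinomial probability by a factor $\exp O(\log^{0.7}m)$. The claim follows for every $(d,d')$ given which the count estimates have probability at least $1/2$.

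**Path sums.** Let $\Lambda(x,y)=\prod_u(1+\varrho x_uy_u)$, the density of $(x_i,y_i)$ relative to the uniform measure. Fix a small $\delta>0$. In this section, the constants in $O(\delta)$ depend only on $\varrho$ and $c$. Put $\varrho'=\varrho-\delta$ and
$$\tilde\Lambda(x,y)=\prod_u(1+\varrho'x_uy_u)\cdot\mathbf 1\{|\langle x,y\rangle-\varrho's|\le\delta^2\log m\}.$$
Then $\max\tilde\Lambda\le m^{c\mathcal I(\varrho')+O(\delta^2)}$ and $\max(\tilde\Lambda/\Lambda)\le m^{O(\delta^2)}$.

Call a block *large* if its size $n$ is at least $\min(m^{\kappa+\delta},m/2)$. There is $\delta'\in(0,\delta)$ such that every large block satisfies
$$\max\tilde\Lambda\cdot\max(\tilde\Lambda/\Lambda)\le n\,m^{-\delta'}.\tag{2}$$
Let $q_v=(\tilde\Lambda/\Lambda)(x_v,y_v)$. Summing over distinct vertices of the block, define
$$Z_\ell(x,y)=\sum_{v_1,\dots,v_\ell}\tilde\Lambda(x,y_{v_1})\,q_{v_1}\,\tilde\Lambda(x_{v_1},y_{v_2})\,q_{v_2}\cdots q_{v_\ell}\,\tilde\Lambda(x_{v_\ell},y).$$
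We claim that for every sufficiently large fixed $\ell$, with overwhelming probability,
$$n^\ell m^{-\delta}\le Z_\ell(x,y)\le n^\ell m^{\delta}\tag{3}$$
for all $x,y$ and all large blocks, even after any two vertices are deleted.

The signatures are independent of the blocks. Each summand has as its mean the $(2\ell+1)$-fold composition of the kernel $\tilde\Lambda$. Without the indicator, this composition is $\prod_u(1+\varrho'^{\,2\ell+1}x_uy_u)$. Given the endpoints, the coordinates of the untruncated walk are independent, and each step has mean agreement $\varrho'+O(\varrho^{2\ell})$. By Hoeffding's inequality, the indicators cost only a factor $1-o(1)$. So for large $\ell$, $\mathbb EZ_\ell$ is within a factor $m^{\delta'/4}$ of $n^\ell$.

Now fix $r\ge1$ of the vertices $v_h$ together with their signatures. They cut the walk into $r+1$ segments. Bound the kernel of the longest segment by its untruncated value, and the other kernels by $\max\tilde\Lambda$. By (2), the expected sum over the remaining vertices is at most
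$$n^\ell m^{-r\delta'}(1+\varrho^{\ell/(r+1)})^s\le n^\ell m^{-\delta'/2},$$
for all $r$, once $\ell$ is large.

We finish with a moment bound in the manner of Kim and Vu (2000). In the $2h$-th central moment of $Z_\ell$, a term vanishes unless each of its paths meets another one. In that case at least $h$ paths meet an earlier path. The moment is therefore $O_h\big((m^{-\delta'/4})^h(\mathbb EZ_\ell)^{2h}\big)$. Since $h$ is arbitrary and there are polynomially many choices of $x,y$ and block, (3) follows.

**The switching.** Take distinct $v_0,\dots,v_{\ell+1}$ in a block. Give each $v_r$ the values $(y,d')$ of $v_{r+1}$, cyclically, and relabel the columns of $Y$ accordingly. This preserves the blocks and the conditional probability of $Y$. It turns the relation $Yv_0=v_1$ into the fixed point $v_0$, and it changes $\operatorname{tr}Y$ by at most $\ell+2$.

Call $(x_{v_r},y_{v_r})$ the old pairs and $(x_{v_r},y_{v_{r+1}})$ the new pairs. Let $\Lambda_0\ge0$ be a polynomially bounded kernel. Weight the switching by the product of $\Lambda$ on the new pair with $r=0$, of $\Lambda_0$ on the old pairs with $r=0,1$, and of $\tilde\Lambda$ on all other old and new pairs.

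Divide this weight by the product of $\Lambda$ over the old pairs, and sum over tuples with $Yv_0=v_1$. This gives
$$\mathrm{Out}=\sum_{j\neq k=Yj}\Lambda(x_j,y_k)\,\frac{\Lambda_0}{\Lambda}(x_j,y_j)\,\frac{\Lambda_0}{\Lambda}(x_k,y_k)\,Z_\ell(x_k,y_j),$$
where $j$ and $k$ lie in the block.

Instead, divide by the product over the new pairs, and sum in the switched configuration. This gives
$$\mathrm{In}=\sum_{i=Yi}Z^0_{\ell+1}(x_i,y_i).$$
Here $i$ lies in the block, and $Z^0$ is $Z$ with $\Lambda_0$ on its first and last links.

By the claim on degrees, $\mathbb E\,\mathrm{Out}$ and $\mathbb E\,\mathrm{In}$ agree up to a factor $m^{o(1)}$ and an additive error $m^{-\omega(1)}$. The same holds with any bounded function of $n$ inserted, or for any subfamily of the switchings.

**Part i.** Take $\Lambda_0=\tilde\Lambda$ and the blocks given by unit intervals. Whp only $O(L)$ of these are nonempty. Blocks that are not large hold at most $m^{\kappa+\delta}$ vertices each. By (3), the expected number of fixed points in a large block is at most $m^{O(\delta)}$ times
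$$\mathbb E\max_{k\ne1}\Lambda(x_1,y_k)\le\big(m\,e^{s\psi(\beta)}\big)^{1/\beta}\qquad(\beta\ge1).$$
Optimize over $\beta$, take $\delta$ small, and apply Markov's inequality.

**Part ii.** Take the block $\{|d'_i|\le\frac12(\log m)^{0.1}\}$, which whp has $m-o(m)$ vertices. Take $\Lambda_0=\Lambda\mathbf 1\{\Lambda\le m^{1+\delta}\}$.

Fix $r<r_c$ and split $V$ into two halves. Join a row in one half to a column in the other if their agreement is at least $r$. This bipartite graph has polynomially large degrees and is whp nearly regular. By König's edge-coloring theorem, it has an almost perfect matching. Hence the average agreement of $Y$ is at least $r_c-o(1)$.

Suppose $\operatorname{tr}Y\le m^{\kappa-\epsilon}$, where $0<\epsilon<\kappa$. Whp all but $o(m)$ rows appear in $\mathrm{Out}$ with both ratios equal to one. The function $\log\Lambda$ is affine and increasing in the agreement. So Jensen's inequality, (1) and (3) give $\mathrm{Out}\ge m^{\ell+1+\kappa-O(\delta)}$.

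By Bernstein's inequality, the sums $\sum_{v\ne i}\Lambda_0(x_i,y_v)$ and $\sum_{v\ne i}\Lambda_0(x_v,y_i)$ are at most $m^{1+2\delta}$ with overwhelming probability. With (3) for $\ell-1$, this gives $Z^0_{\ell+1}\le m^{\ell+1+O(\delta)}$.

Now restrict to the switchings that start with $\operatorname{tr}Y\le m^{\kappa-\epsilon}$. We obtain
$$\mathbb P(\operatorname{tr}Y\le m^{\kappa-\epsilon})\le(m^{\kappa-\epsilon}+\ell+2)\,m^{-\kappa+O(\delta)}+o(1).$$
This tends to zero when $\delta$ is small. ∎

### A.4 Proof of Theorem 3, Part i

Whp the diagonal entries of $AB$ are $(\varrho+o(1))m$, and its other entries are $o(m)$.

If $s\ge\log^2m$, then whp every row of $G(P)$ has its strict maximum on the diagonal, for all $P$ between $P_0$ and $I$. Hence $P_t=I$ for all $t\ge1$. So assume $s<\log^2m$.

Let $h(P,Q)=\langle APB,Q\rangle$. The bounded differences inequality and a union bound over pairs of permutations show that whp
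$$h(P,Q)=\varrho\operatorname{tr}P\operatorname{tr}Q+O(m^{3/2}L).\tag{4}$$
By bilinearity, this holds for all doubly stochastic $P$ and $Q$.

Put $D=Y_1-P_0$. Whp $\langle G(P_0),D\rangle\ge\langle G(P_0),I-P_0\rangle\ge\varrho m/2$. The line search therefore gives
$$\alpha_1=1\quad\text{or}\quad h(D,D)<0\ \text{ and }\ \alpha_1\ge\frac{\varrho m}{2|h(D,D)|}.\tag{5}$$
By (4), $\alpha_1\ge1/(C\sqrt mL)$. Comparing $Y_2$ with $I$ yields
$$\alpha_1\big[\varrho\operatorname{tr}Y_1\,(m-\operatorname{tr}Y_2)-Cm^{3/2}L\big]\le Cm\log^2m .$$
Thus $\operatorname{tr}Y_2=m-o(m)$. Since $f(P_2)\ge f(Y_2)$, (4) gives $\operatorname{tr}P_2=m-o(m)$.

Every entry of $A(P-I)B$ has absolute value at most $2(m-\operatorname{tr}P)$. So every row of $G(P)$ has its strict maximum on the diagonal, for all $P$ between $P_2$ and $I$. It follows that $Y_t=P_t=I$ for $t\ge3$. ∎

### A.5 Overall Argument of the Proof for Theorem 3, Part ii

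We use induction on the iteration. Fix $t$, and assume $\operatorname{tr}Y_r=o_P(\sqrt mL)$ for $r\le t$.

Realize the tie-breaking by independent random priority orders on the permutations. Condition on these orders and on the signatures. What remains random is the *configuration* $\omega=(a_e,b_e)_{e\subset V}$, whose law we call $\mu$.

A *history* is a tuple $\tau=(Y_1,\dots,Y_t,\alpha_1,\dots,\alpha_t)$. The step sizes are functions of the numbers $\langle\Gamma,Y_q\rangle$ and $h(Y_q,Y_r)$ for $0\le q,r\le t$, where $Y_0=P_0$. They therefore range over a fixed set of size $m^{O(1)}$, and there are $e^{O(m\log m)}$ histories.

Let $F$ be the set of vertices fixed by some $Y_r$, $r\le t$. Choose $\delta_m\to0$ with $\delta_m\ge L^{-1/4}$ such that whp $|F|\le\delta_m\sqrt mL$. Lemma 10 shows that whp $\alpha_1\ge\log^{-2}m$. Outside Section A.6, we consider only histories with these two properties.

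Write $P_t=w_0P_0+(1-w_0)P$, where $P$ is a convex combination of $Y_1,\dots,Y_t$. Then $1-w_0\ge\alpha_1$. Set
$$G=\frac{G(P_t)}{1-w_0},\qquad \sigma=\|P\|_F\in[\sqrt{m/t},\sqrt m],\qquad X_i=(APB)_{ii}.$$
The permutation $Y_{t+1}$ is optimal for $G$. Whp the entries of $G$ are within $\log^4m$ of those of $APB$.

Let $N(k)$ be the list $(k,Y_1k,\dots,Y_tk,Y_1^{-1}k,\dots,Y_t^{-1}k)$. For a set $S$, let $N(S)$ be the set of all entries of the lists $N(k)$, $k\in S$. The *type* of $k$ records the relations $<,=,>$ among the entries of $N(k)$. There are boundedly many types.

Fix $\delta\in(0,1]$, and put
$$K=\lceil\delta\sqrt mL\rceil,\qquad K_0=\sqrt{\delta_m}\,\sqrt mL .$$
A set $S$ is *proper* if $K/2\le|S|\le3K$, it avoids $N(F)$, and every type that occurs in $S$ occurs there at least $\sqrt m$ times.

A configuration $\omega'$ is *$S$-close* to $\omega$ if it has the same degrees and, with $P$ held fixed, the following hold.

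- Each off-diagonal entry $(j,k)$ of $APB$ changes by at most $\epsilon_j+\epsilon_k$, for some $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le mL^{1.8}$.
- Each diagonal entry outside $S$ changes by at most $\log^2m$.

Note that $mL^{1.8}=o(KL\sigma)$.

We will prove two propositions about the true history $\tau$. The first says that no large off-diagonal block of the gradient is uniformly low. The second says that a set with high diagonal entries cannot be picked from a short list computed from the rest of the gradient.

**Proposition 7.** *Fix $\epsilon>0$. Whp, for all disjoint $D_1,D_2\subset V$ of equal size $m^a\ge K_0$, some entry of $APB$ in $D_1\times D_2$ exceeds $(a-\epsilon)L\sigma$.*

**Proposition 8.** *Fix $\theta,\epsilon>0$. For each $\tau$ and $\omega'$, let $\mathcal F(\tau,\omega')$ be a family of vertex sets with at most*
$$\exp\Big\{\Big(\frac{\theta^2}{1+\varrho^2}-\epsilon\Big)n\log m\Big\}$$
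*members of each size $n\in[K/2,3K]$. Then whp there is no proper $S$ that satisfies $\sum_{i\in S}X_i\ge|S|\theta L\sigma$ and belongs to $\mathcal F(\tau,\omega')$ for every $\omega'$ that is $S$-close to $\omega$.*

We now deduce that whp $\operatorname{tr}Y_{t+1}<2K$. Since $\delta$ is arbitrary, this completes the induction. Put $\epsilon=(1-\varrho^2)/200$.

**Step 1: very high diagonal entries are rare.** Apply Proposition 8 with $\theta=2$ and with $\mathcal F$ the family of all sets. Any $K$ vertices outside $N(F)$ contain a proper set. Since this works for every $\delta$, the set
$$E=N(F)\cup\{i:X_i>2L\sigma\}$$
has size $o_P(\sqrt mL)$. We may therefore impose a deterministic bound $|E|=o(K)$.

**Step 2: selecting new fixed points.** Suppose $\operatorname{tr}Y_{t+1}\ge2K$. Let $Y^\circ$ be optimal for $G$ among the permutations whose fixed points all lie in $E$.

The rows on which $Y_{t+1}$ and $Y^\circ$ differ split into alternating cycles. On each cycle, $Y_{t+1}$ has at least the value of $Y^\circ$. The cycles contain all fixed points of $Y_{t+1}$ outside $E$, and there are at least $K$ of these.

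If one cycle contains at least $K$ of them, cut it into arcs that each contain between $K$ and $2K$, and choose an arc with nonnegative gain. Otherwise, choose a union of cycles containing between $K$ and $2K$ of them.

Use $Y_{t+1}$ on the chosen rows and $Y^\circ$ elsewhere. In the case of an arc, redirect one row to obtain a permutation. The resulting permutation $Q$ satisfies
$$\langle G,Q\rangle\ge\langle G,Y^\circ\rangle-O(m).$$
Let $S^+$ be the set of its fixed points outside $E$. Deleting $O(\sqrt m)$ vertices from $S^+$ leaves a proper set $S$.

**Step 3: dual variables.** Let $\omega'$ be $S$-close to $\omega$, and let $G'$ be the corresponding matrix. By a fixed rule, choose an optimal dual solution $(u,v)$ of the assignment problem for $G'$ in which diagonal entries are allowed only on $E$. Put $\phi_i=u_i+v_i$.

By closeness and dual feasibility,
$$\sum_i\phi_i\le\langle G,Y^\circ\rangle+o(KL\sigma),\qquad \langle G,Q\rangle\le\sum_{i\in S^+}X_i+\sum_{i\notin S^+}\phi_i+o(KL\sigma).$$
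Since $X_i\le2L\sigma$ on $S^+\setminus S$, it follows that
$$\sum_{i\in S^+}\phi_i\le\sum_{i\in S}X_i+o(KL\sigma).\tag{6}$$

We need two lower bounds on the $\phi_i$. First, every subset $S'$ of $S^+$ satisfies
$$\sum_{i\in S'}\phi_i\ge-o(KL\sigma).\tag{7}$$
To see this, average $u_j+v_k\ge G'_{jk}$ over distinct $j,k\in S'$, and use closeness and $\|APB\|=O(m)$. A single $\phi_i$ is at least $-O(m)$, because all entries of $G'$ are $O(m)$.

Second, rank the vertices by increasing $\phi_i$, and write the rank of $i$ as $r_i=m^{a_i}$. We claim that
$$\phi_i\ge(a_i-4\epsilon)L\sigma\qquad\text{whenever }r_i\ge3K_0.\tag{8}$$
Among the $r_i$ lowest vertices, discard the $o(K_0)$ that have $\epsilon_k>\epsilon L\sigma$. Split the rest into a half $D_1$ with the smaller values of $u$ and a half $D_2$ with the larger values. For $j\in D_1$ and $k\in D_2$,
$$G'_{jk}\le u_j+v_k\le\phi_k\le\phi_i .$$
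Proposition 7 now gives (8).

**Step 4: counting.** Let $n=|S|$, and let $\bar a$ be the mean of $a_i$ over $S$. Since $\prod_{i\in S}r_i\ge n!$, we have $\bar a\ge1/2$. By (6), (7) and (8), the mean of $X_i$ over $S$ is at least $(\bar a-5\epsilon)L\sigma$.

Round that mean, divided by $L\sigma$, down to a multiple $\theta$ of $\epsilon$. Then $\theta\in[0.4,2]$ does not depend on $\omega'$, and $\bar a\le\theta+6\epsilon$.

Let $\mathcal F(\tau,\omega')$ consist of the sets with $\bar a\le\theta+6\epsilon$ for some choice of $E$. There are $e^{o(K\log m)}$ choices of $E$. For each of them,
$$\sum_{|S|=n}\ \prod_{i\in S}\frac1{r_i}\le\frac{(1+\log m)^n}{n!}=m^{-(1/2+o(1))n}.$$
So $\mathcal F$ has at most $\exp\{(\theta-\frac12+7\epsilon)n\log m\}$ members of size $n$. Our choice of $\epsilon$ gives
$$\theta-\frac12+7\epsilon\le\frac{\theta^2}2+7\epsilon\le\frac{\theta^2}{1+\varrho^2}-\epsilon .$$
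Proposition 8, applied to each of the finitely many values of $\theta$, shows that whp no such $S$ exists. It remains to prove Lemma 10 and Propositions 7 and 8.

### A.6 Uniform Estimates and the First Step Size

Two vertices are *far* if their lists are disjoint. Each vertex is far from all but $O(1)$ others. The *view* $\Omega(i,k)$ is the array of values of $\omega$ on $N(i)\times N(k)$. For far pairs, its law depends only on the two types.

A *local function* $g$ is a bounded function of one or two views, and it may depend on the types. Expectations of local functions are taken under $\mu$ with the history held fixed.

**Lemma 9.** *Whp the following hold for all histories and all local functions with $|g|\le1$.*

*(R1) For all $S,S'\subset V$, the matrix $\big(g(\Omega(i,k))-\mathbb Eg\big)_{i\in S,k\in S'}$ has norm at most $CL\sqrt{|S|+|S'|}$.*

*(R2) For all $S\subset V$ and $1\le u\le|S|$, there is an exceptional set of at most $2u$ vertices such that, for all $j,k$ outside it,*
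$$\Big|\sum_{i\in S}\big[g(\Omega(i,j),\Omega(i,k))-\mathbb Eg\big]\Big|\le\frac{CL|S|}{\sqrt u}.$$

*For sets $S$ of size proportional to $m$, the failure probability is at most $e^{-C'm\log m}$, where $C'$ can be made as large as we wish by increasing $C$.*

**Proof.** It suffices to treat the finitely many indicator functions. Each edge lies in boundedly many views.

For (R1), the bounded differences inequality shows that the bilinear form at fixed unit vectors is subgaussian with variance proxy $O(1)$. The sets, their lists, and nets of unit vectors together involve $m^{O(|S|+|S'|)}$ choices.

If (R2) fails, there are $u$ disjoint violating pairs $\{j,k\}$, where $j=k$ is allowed. The signed sum of their deviations exceeds $CL|S|\sqrt u$, and it has variance proxy $O(u|S|)$. There are $m^{O(|S|)}$ choices of the data. A union bound completes both proofs. ∎

Call $\omega$ *regular* if it satisfies (R1) and (R2), and $A$, $B$ and $(\eta_{jk}-\varrho)$ have norm $O(\sqrt m)$. Whp $\omega$ is regular.

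**Lemma 10.** *If $\operatorname{tr}Y_1=o_P(\sqrt mL)$, then whp $\alpha_1\ge\log^{-2}m$.*

**Proof.** We use exchangeable pairs, as in Chatterjee (2007). Let $Y=Y_1$ act on pairs of vertices, and put
$$Z=\sum_{e:\,Ye\ne e}a_e\,a_{Ye}\,\eta_{Ye}.$$
Whp $h(D,D)=2Z+O(m\log m)$. By (5), it suffices to show that $Z=O_P(m\log m)$.

Let $M(e)$ be the sum of the terms of $Z$ that contain $a_e$. Then $\sum_eM(e)=2Z$. Apart from $O(1)$ entries in each row, $M$ is a local function with mean zero, even given $(a_e,b_e)$.

Consider an ordered four-cycle on which $\eta$ has a constant value $\eta_0$ and $a$ alternates. Reverse the signs of $a$ and $b$ on it at rate $m^{-2}\big((1+\varrho\eta_0)/4\big)^{-3}$. These moves preserve $\mu$ and all degrees. They are therefore reversible for the joint law of $(\omega,Y)$.

For all but $O(m^3)$ cycles, a move changes $Z$ by $-2\sum M(e)$, summed over its four edges. By (R1) and Proposition 6.i, the drift of $Z$ is $-32Z+O(m\log m)$ with overwhelming probability. The total rate is $O(m^2)$, and the jumps are bounded. Stationarity of $Z^2$ gives
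$$\mathbb EZ^2\le Cm\log m\;\mathbb E|Z|+Cm^2 .$$
Hence $\mathbb EZ^2=O(m^2\log^2m)$. ∎

### A.7 Restoring a History after a Perturbation

Let $U\supset F$. We say that $\omega$ *follows $\tau$ off $U$* if the following holds for each $r\le t$. The permutation $Y_r$ is the highest-priority maximizer of $\langle G(P_{r-1}),Y\rangle$ among those $Y$ that agree with $Y_r$ in the rows and columns of $U$ and have no fixed point outside $U$. Here $G$ is computed from $\omega$, and $P_{r-1}$ from $\tau$. Every configuration follows its true history.

We say that $\omega$ follows $\tau$ *loosely* if the same holds when $Y$ must also contain exactly the same entries of $Y_1\cup\dots\cup Y_{r-1}$ as $Y_r$ does.

Given $\omega$, a followed history is determined by $U$, the step sizes, and the assignments that meet $U$. Hence, for $u\ge1$,
$$\#\{(\tau,U):|U|\le u,\ \omega\text{ follows }\tau\text{ off }U\}\le e^{Cu\log m}.\tag{9}$$
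For loose following, the repeated entries must also be specified, and the bound becomes $e^{Cu\log m+Cm}$.

Call an entry *used* if it belongs to some $Y_r$. The next observation is immediate from the form of $G(P_{r-1})$.

**Preservation.** Suppose $\omega$ follows $\tau$ off $U$, and $\omega'$ has the same degrees outside $U$. Suppose that for each $r$, every off-diagonal entry $(j,k)$ of $AY_rB$ with $j,k\notin U$ increases by at most $\gamma_j+\gamma'_k$, with equality at used entries. Then $\omega'$ follows $\tau$ off $U$.

Let $V_0$ be the largest type class. Its size is proportional to $m$, and it avoids $F$. Put
$$z_k=\max_{|g|\le1}\Big|\sum_{l\in V_0}\big[g(\Omega(k,l))-\mathbb Eg\big]\Big|.$$
Call $\omega$ *balanced* for $\tau$ if (R1) holds on $V\times V$ and (R2) holds for $S=V_0$ and $u=\lceil\sqrt m\rceil$. In that case $\sum_kz_k=O(m^{3/2}L)$. Balance survives changing $O(\sqrt mL)$ edges at each vertex, with larger constants.

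**Lemma 11 (pushing).** *Let each column $k$ have a demand $c_k\in\{0\}\cup[\log m,\sqrt m]$, and let $\bar c$ be the mean demand. There is a chain as in Proposition 5, depending only on $\tau$ and the demands, that preserves all degrees. From a balanced start, whp it has the following properties.*

*i) It makes $O(\sum_kc_k)$ moves of four edges each, and $O(c_k+\bar c+\log m)$ of them touch $k$.*

*ii) In each $AY_rB$, the used entries of column $k$ increase by a common amount $\gamma_k$, and no entry of that column increases by more. Outside $O(\sqrt m)$ rows and columns, unused entries increase by at most $\gamma_k-c_k$.*

*iii) $\mathcal D\ge-C\sum_kc_k\,(z_k/m+L/\sqrt m)$.*

*The same holds with rows in place of columns, and for each initial segment $(Y_1,\dots,Y_q)$ of the history.*

**Proof.** Call $\{k,l\}$ *high* if $a_{kl}=1$ and $a_{Y_q^{-1}k,\,Y_r^{-1}l}=1$ for all $q,r$. Call it *low* if $a_{kl}=1$ and all the latter entries equal $-1$.

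A *push* rooted at $k$ is a four-cycle $(k,l,k',l')$ with $l,k',l'\in V_0$, in which $kl$ and $k'l'$ are high with $b=-1$, and the other two edges are low with $b=1$. Reverse $b$ on such a cycle at rate $C_1c_k/m^3$, where $C_1$ is a large constant. This preserves $A$, $\mu$ and the degrees.

A push changes $AY_rB$ only in its four corner columns. The entry $(j,k)$ changes by
$$2a_{j,Y_r^{-1}l}-2a_{j,Y_r^{-1}l'},$$
and the other corners behave in the same way. This change equals $4$ at used entries and is never larger.

Property i follows from Poisson tail bounds. While its bounds hold, the configuration stays balanced.

Let $(j,k)$ be unused, with $j$ and $k$ not exceptional. By (R2) and Proposition 6.ii, the number of pushes rooted at $k$ with $a_{j,Y_r^{-1}l}=-1$ is at least a positive constant times $m^3$. Each of them makes $(j,k)$ fall at least $4$ behind the used entries. For large $C_1$, at least $c_k$ of them occur, except with probability $m^{-3}$. This proves ii.

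Finally, compare the number of pushes rooted at $k$ with the number of reversed pushes. Both patterns have two edges with $b=1$ and two with $b=-1$, so their main terms are equal. By Proposition 6.ii, the counts differ by $O(m^2(z_k+\sqrt mL))$. This proves iii. Transposition gives the version for rows. ∎

### A.8 Shuffling, and the Proof of Proposition 7

For far vertices $i,k\notin F$, the *color* of $(i,k)$ consists of $\eta_{ik}$ and the part of $\Omega(i,k)$ that involves neither $i$ nor $k$.

Let $K_0\le n\le m^{1-\epsilon}$. Let $S$ be a set of at most $n$ pairwise far vertices of one type, disjoint from $F$. Let $U\supset N(N(S))\cup F$ have size $O(n)$.

A *coarse shuffle* permutes the values $(\omega_{ik})_{i\in S}$, separately for each $k\notin U$. A *fine shuffle* does so only among pairs $(i,k)$ of equal color. Each kind of shuffle partitions the configurations into orbits on which $\mu$ is uniform.

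Say that $U$ *covers* $(\omega,S)$ if it contains the exceptional set of (R2) for $S$ and $u=|S|$.

**Lemma 12.** *Let $H=\sqrt{mn}\log^2m$ for fine shuffles. For coarse shuffles, let $H=C_2m$ with $C_2$ a large constant. Suppose each event $\mathcal E(\tau,S,U)$ has density at most $e^{-H}$ in every orbit. Then, with probability at least $1-e^{-\sqrt m}$, it is not the case that $\omega$ is regular and lies in $\mathcal E(\tau,S,U)$ for its true history $\tau$, some $S$, and some covering $U$.*

**Proof.** Fix $(\tau,S,U)$. Let $\mathcal A$ be the set of offending configurations, and let $\mathcal O$ be the union of their orbits. Then $\mu(\mathcal A)\le e^{-H}\mu(\mathcal O)$.

A shuffle preserves the degrees outside $U$. For distinct $j,k\notin U$, it affects $(AY_rB)_{jk}$ only through the two sums
$$\sum_{i\in S}a_{j,Y_r^{-1}i}\,b_{ik},\qquad \sum_{i\in S}a_{ji}\,b_{Y_ri,k}.$$
On $\mathcal A$, (R2) bounds these sums by $O(L\sqrt n)$. It gives the same bound for the sum of $a$ or of $b$ over each group of shuffled positions, and hence for the orbit means of the two sums.

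By Theorem 4, the bound holds simultaneously for all $j,k,r$ on at least half of each orbit in $\mathcal O$. So at least half of $\mathcal O$ consists of configurations whose relevant entries are within $c=CL\sqrt n$ of those of a member of $\mathcal A$. We discard the unbalanced configurations. By Lemma 9, their mass is negligible even after summing over $(\tau,S,U)$.

A fine shuffle leaves the used entries outside $U$ unchanged, because their coefficients are part of the color. Push with demand $c$ in every column. By Preservation, whp the result follows $\tau$ off a superset of $U$ of size $O(n)$. Moreover, $\mathcal D\ge-C\sqrt{mn}\log m$. Apply Proposition 5 and sum over $(\tau,S,U)$ using (9). The total probability is at most $\exp\{-H+C\sqrt{mn}\log m\}$, up to the negligible term.

For a coarse shuffle, push successively for the initial segments of lengths $q=1,\dots,t$. At stage $q$, take a common demand $O(c)$ that is at least twice the largest entry change accumulated so far.

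Consider a loose competitor $Y$ of $Y_q$. The entries of $Y\setminus Y_q$ are unused up to time $q$. Stage $q$ therefore restores at least the original advantage of $Y_q$ over $Y$, and later stages do not reduce it. So whp the result follows $\tau$ loosely off a set of size $O(n)$. The loose form of (9) completes the proof. ∎

Our first application removes the logarithm from (R1).

**Lemma 13.** *Whp the true history has the following property. For every $S$ avoiding $N(F)$ with $|S|\le m^{0.6}$, and every local function $g$ with $|g|\le1$, the matrix $\big(g(\Omega(i,k))-\mathbb Eg\big)_{i\in S,k\in V}$ has norm $O(\sqrt m)$.*

**Proof.** We may assume that $S$ has one type. Reveal the rows of the view one at a time. For far pairs, this writes $g-\mathbb Eg$ as a bounded sum of local functions $g'$, each of which has mean zero over one row given the other rows.

Fix such a $g'$. Let $S'$ be the set of vertices occupying that row as $i$ ranges over $S$. By splitting $S$ into boundedly many parts, we may assume that $S'$ has one type and is pairwise far. Use coarse shuffles of $S'$, with $n=m^{0.6}$ and a covering set $U$.

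The $O(n)$ columns in $N(U)$ contribute $o(\sqrt m)$ to the norm, by (R1).

For any other column $k$, the orbit mean of $g'(\Omega(i,k))$ is $O(\sum_{l\in N(k)}\Delta_l)$. Here $\Delta_l$ is the total variation distance between the empirical law of $(\omega_{vl})_{v\in S'}$ and the law of one edge. The norm bounds on $A$, $B$ and $(\eta_{jk}-\varrho)$ give $\sum_l\Delta_l^2=O(m/|S|)$. So the matrix of orbit means has Frobenius norm $O(\sqrt m)$.

By Theorem 4 and a net argument, the deviation from this matrix has norm at most $C\sqrt m$, except on a fraction $e^{-C_2m}$ of the orbit. Now apply Lemma 12. ∎

**Proof of Proposition 7.** By passing to subsets and halving $\epsilon$, assume that $n=m^a\le m^{1-\epsilon}$ and that $\epsilon$ is small. Choose a pairwise far set $S\subset D_2\setminus F$ of one type, with size proportional to $n$. Choose a covering set $U\supset D_1$. Consider the fine orbit of a regular configuration.

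For $j\in D_1$ and $i\in S$,
$$(APB)_{ji}=\sum_k(AP)_{jk}\,b_{ki}.$$
On the orbit, the coefficients are constant, and the $b_{ki}$ are independent over $k$. For $k\notin U$, (R2) shows that the orbit mean of $b_{ki}$ is $O(L/\sqrt n)$.

We bound the Frobenius norm of the orbit mean of this block. The terms with $k\notin U$ contribute at most $\|A\|\cdot O(L\sqrt m)=O(mL)$. By (R1), the terms with $k\in U$ contribute $O(L\sqrt n\cdot n)$. Both are $o(nL\sigma)$. So all but $o(n^2)$ entries have orbit mean at least $-\epsilon L\sigma/4$.

By (R2), all but $O(\sqrt m)$ rows $j$ satisfy $\sum_k(AP)_{jk}^2=(1+o(1))\sigma^2$. The entries in these rows have variance $(1+o(1))\sigma^2$.

By the classical moderate deviation lower bound for bounded independent summands, a typical entry exceeds $(a-\epsilon/2)L\sigma$ with probability at least $m^{-(a-\epsilon/4)^2-o(1)}$. The expected number of such entries is at least $2n_*$, where
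$$n_*=\lceil m^{2a-a^2+\epsilon/5}\rceil .$$
So there are at least $n_*$ of them on a fraction at least $m^{-2}$ of the orbit.

At such a point of the orbit, sum $n_*$ of these entries. The sum is a linear function of the $b_{ki}$, and its coefficient vector has length at most $\|A\|\sqrt{n_*}$. Let $\mathcal E$ be the set where every entry of the block is at most $(a-\epsilon)L\sigma$. On $\mathcal E$, the sum is smaller by at least $n_*\epsilon L\sigma/2$. The point is therefore at convex distance at least $\epsilon L\sqrt{n_*}/C$ from $\mathcal E$.

By Theorem 4, $\mathcal E$ has density at most $e^{-n_*}$, even after a union over the subsets $D_1$ of $U$. Finally, $2a-a^2\ge(1+a)/2$ for $a\in[1/2,1]$. Hence $n_*\ge\sqrt{mn}\log^2m$. Apply Lemma 12 and sum over $n$. ∎

### A.9 Proof of Proposition 8

We lower the diagonal entries on $S$ by a chain whose divergence is large and positive. We then push to restore the history. The first chain acts only on a sparse random set of columns, which makes the pushing cheap.

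Assume that $\omega$ is regular and satisfies the conclusion of Lemma 13. Let $S$ be an offending set, of size $n$. Put
$$\lambda=\frac{\theta L}{(1+\varrho^2)\sigma},\qquad M=\lceil L^{1/2}\rceil .$$
Errors of size $o(K\log m)=o(\sqrt mL^3)$ in exponents are harmless.

**Step 1: decomposing the diagonal.** Define
$$\xi_{ik}=\sum_{l<k}(P_{lk}\eta_{ik}+P_{kl}\eta_{il})\,a_{il},\qquad \zeta_k=\sum_{i\in S}a_{ik}\xi_{ik},\qquad \zeta_R=\sum_{k\in R}\zeta_k .$$
Then $\sum_{i\in S}X_i=\zeta_V+O(n|F|)$.

The function $\xi_{ik}$ is local. For far $i,k\notin F$, it is symmetrically distributed given the color and $a_{ik}$. Its variance $v_k$ satisfies
$$v_k=\sum_{l<k}\big(P_{lk}^2+P_{kl}^2+2\varrho^2P_{lk}P_{kl}\big),\qquad \sum_kv_k\le(1+\varrho^2)\sigma^2 .$$

By (R2), $|\zeta_k|\le m^{1/4+o(1)}$ outside a set $U_0$ of size $O(\sqrt m)$. Obtain $W$ from $V$ by deleting $U_0$, $F$ and $N(N(S))$, and then deleting every type with fewer than $m^{0.6}$ remaining vertices. By (R1), the deleted columns contribute $O(m^{0.9})$ to $\zeta_V$. Hence
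$$\zeta_W\ge(\theta-o(1))\,nL\sigma.\tag{10}$$
From now on, fix $(\tau,S,U_0)$, and let $\mathcal A$ be the corresponding set of offending configurations.

**Step 2: choosing columns.** Define two laws on subsets $R\subset W$ by
$$p^\pm_\omega(R)\ \propto\ (M-1)^{-|R|}\exp\{\pm M\lambda\zeta_R(\omega)/2\}.$$
Under $p^+_\omega$, vertices are included independently, each with probability $(1+o(1))/M$.

Call $R$ *suitable* if it contains a fraction $(1+o(1))/M$ of each type in $W$, and $\sum_{k\in R}z_k\le Cm^{3/2}L/M$. For $\omega\in\mathcal A$, the suitable sets have $p_\omega^+$-probability at least $1/2$. Fix one.

**Step 3: the lowering chain.** Take a type class of $S$, of size $n_1$, and a type class of $R$, of size $n_2$. Consider a tuple $(i,k,i',k')$ of pairwise far vertices, with $i,i'$ in the first class and $k,k'$ in the second. Suppose its four edges have the same color and alternating values of $a$.

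Let $p$ be half the probability of that color, and let $\Xi=\sum a_e\xi_e$ over the four edges. Reverse both $a$ and $b$ on the cycle at rate
$$\frac{M\lambda\,\max(\Xi,0)}{4p^3n_1n_2}.$$
Run these moves for unit time, for all pairs of classes at once. A move preserves $\mu$, the degrees, and the colors and values $\xi_e$ of its own four edges. It reverses the sign of $\Xi$.

A vertex of $R$ is touched at rate $O(M\log m)$, and a vertex of $S$ at rate $O(\sqrt mL)$. Whp the numbers of touches obey the same bounds, and we stop our estimates if they do not. These bounds control the row and column sums of the change in any local matrix on $S\times R$, so that change has norm at most $m^{0.3}$.

By (R1) and Lemma 13, Proposition 6 therefore applies throughout the run, with
$$\nu=O(\sqrt m),\qquad \nu/\sqrt{n_1n_2}=O(m^{-1/4}L).\tag{11}$$
Tuples that are not pairwise far form a fraction $O(1/n_1+1/n_2)$ of all tuples. They are absorbed in the errors below.

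**Step 4: three estimates.**

*The divergence.* It is the sum of the rates with $\Xi$ in place of $\max(\Xi,0)$. The four edges contribute equally. On each color and sign, $a_e\xi_e$ has mean zero. By Proposition 6.i, the divergence is
$$M\lambda\,\big(\zeta_R+O(m)\big).\tag{12}$$
The error term is $O(\sqrt mL^{3/2})$. This is where we need Lemma 13 rather than (R1).

*The drift of $\zeta_R$ and $\zeta_W$.* A move changes either quantity by $-2\Xi$, plus terms from columns $k''>k$ in $N(k)$ and the corresponding terms for $k'$. Expand the drift in indicator functions of the four views. By Proposition 6.ii, we may treat the views as independent, with total error $m^{3/4+o(1)}$.

Each extra term then has mean zero, since it contains a sign such as $a_{ik''}$ on which the rate does not depend. By symmetry, $\max(\Xi,0)^2$ has mean $2v_k$, averaged over colors. Both drifts therefore equal $-\Upsilon+O(m^{0.8})$, where
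$$\Upsilon=M\lambda n\sum_{k\in R}v_k\le(1+o(1))\,\lambda n(1+\varrho^2)\sigma^2 .$$
The martingale fluctuations are $m^{1/2+o(1)}$. So whp, for all times $x\in[0,1]$,
$$\zeta_R(x)=\zeta_R(0)-x\Upsilon+O(m^{0.8}),\qquad \zeta_W(x)=\zeta_W(0)-x\Upsilon+O(m^{0.8}).\tag{13}$$

*The off-diagonal entries.* The corners of a move are pairwise far and lie outside $F$. So the move changes $AY_rB$ by exactly $(\Delta A)Y_rB+AY_r(\Delta B)$. We treat the second term; the first is symmetric.

At a corner $k$ with neighbors $l,l'$ on the cycle, the second term changes the entry $(j,k)$ by
$$-2b_{kl}\big(a_{j,Y_r^{-1}l}-a_{j,Y_r^{-1}l'}\big).$$
If $j\in N(k)\setminus\{k\}$, this is zero because the colors agree. In particular, used entries do not change.

If $j\notin N(k)$, then for independent views the two signs in the bracket are uniform and independent of the rate. The drift therefore consists only of error terms. Apply Proposition 6.ii with the corner $k$ fixed, and apply (R2) with $u=\lceil\sqrt m\rceil$ to the type classes of $S$ and $R$.

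For $j,k$ outside a set $U_1$ of size $O(\sqrt m)$, the drift is $O(m^{-1/4}L)$ times the rate at which $k$ is touched. Earlier moves alter $O(M\log m)$ terms of the sums in (R2) if $k\in R$, and $O(\sqrt mL)$ terms if $k\in S$. Each altered term adds only $O(M\lambda)$ to the drift.

By Freedman's inequality, whp every off-diagonal entry with $j,k\notin U_1$ changes by at most $c_j+c_k$, where
$$c_k=C\sqrt M\log m\ \text{ on }R,\qquad c_k=Cm^{1/4}L^2\ \text{ on }S,\qquad c_k=0\ \text{ elsewhere}.$$

**Step 5: pushing.** The configuration is still balanced. Apply Lemma 11 with these demands, first to columns and then to rows, and call the result $\omega'$. By Preservation, whp $\omega'$ follows $\tau$ off a set of size $|F|+O(\sqrt m)=o(K)$.

Lemma 13 gives $\sum_{i\in S}z_i=O(m\sqrt K)$ at the start, and each $z_k$ changes by only $O(\sqrt mL)$. Since $R$ is suitable, the pushes reduce $\mathcal D$ by at most
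$$O\Big(\sqrt M\log m\cdot\frac{\sqrt mL}{M}\Big)+O\big(m^{1/4}L^2\sqrt K\big)=O(\sqrt mL^{2.75}).\tag{14}$$

Next we check that $\omega'$ is $S$-close to $\omega$. Let $\epsilon_k$ be a constant multiple of $c_k$ plus the number of pushes touching $k$, with $C\sqrt mL$ added on $U_1$. Then $\sum_k\epsilon_k=O(mL^{1.75})$. Each vertex outside $S$ is touched $o(\log^2m)$ times, which handles the diagonal. Consequently $S\in\mathcal F(\tau,\omega')$.

The pushes touch $S$ only $O(m^{0.8})$ times. So (13) at $x=1$ also holds for the values $\zeta'_R$ and $\zeta'_W$ at $\omega'$.

**Step 6: the count.** For $k\in W$, we have $|\zeta_k|\le m^{1/4+o(1)}$ and $|\zeta_k-\zeta'_k|\le m^{o(1)}$. Expand the logarithms of the normalizing constants of $p^+_\omega$ and $p^-_{\omega'}$ to second order. The quadratic terms cancel up to $m^{1/4+o(1)}$, and the remainders have the same bound. Therefore
$$\log\frac{p^+_\omega(R)}{p^-_{\omega'}(R)}=M\lambda\,\frac{\zeta_R+\zeta_R'}2-\lambda\,\frac{\zeta_W+\zeta'_W}2+o(K).$$
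By (12), (13) and (14), the three chains together have
$$\mathcal D\ge M\lambda\,\frac{\zeta_R+\zeta'_R}2-o(K\log m).$$
By (10), (13) and the choice of $\lambda$,
$$\lambda\,\frac{\zeta_W+\zeta'_W}2\ge\Big(\frac{\theta^2}{1+\varrho^2}-o(1)\Big)n\log m .$$
Put $H_n=\big(\frac{\theta^2}{1+\varrho^2}-\frac\epsilon2\big)n\log m$. The last three displays show that whp
$$p^+_\omega(R)\le e^{\mathcal D-H_n}\,p^-_{\omega'}(R).$$

Apply Proposition 5 for each $R$, with $\varphi(\omega)=p^+_\omega(R)\,\mathbf 1\{\omega\in\mathcal A,\ R\text{ is suitable}\}$. Then sum over $R$. Since $p^-_{\omega'}$ is a probability law, we get
$$\mu(\mathcal A)\le4e^{-H_n}\,\mu\{\omega':\ \omega'\text{ follows }\tau\text{ off a set of size }o(K),\ S\in\mathcal F(\tau,\omega')\}.$$

Finally, sum over $(\tau,S,U_0)$. By (9), each $\omega'$ is counted for $e^{o(K\log m)}$ histories. There are $e^{o(K\log m)}$ choices of $U_0$. By the assumed size of $\mathcal F$, the total is at most
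$$\sum_{K/2\le n\le3K}\exp\{-(\epsilon/2-o(1))\,n\log m\}=o(1).$$
This proves Proposition 8, and with it Theorem 3.ii. ∎
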